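# Worst-Case Disturbance Margins of Type-II Control Barrier Functions for Input Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Type-II zeroing control barrier function (ZCBF) stabilizes a safe set through LaSalle's principle. We study the disturbance size $\varepsilon(\delta)$ that can be tolerated before the constraint is violated by $\delta$. For compact safe sets and semialgebraic data with rational coefficients, $1/\varepsilon(1/k)$ is bounded by a computable function of $k$, and we show that this is sharp. For every computable $G$ we construct a polynomial system on $\mathbb R^{25}$, with rational coefficients and one input in $[0,1]$, for which $1-|x|^2$ is a Type-II ZCBF satisfying the LaSalle condition. Yet for all large $k$, an input offset of $1/G(k)$ forces a violation of $1/k$ from some safe state, whatever the controller does. A semialgebraic conventional ZCBF, by contrast, guarantees a power-law margin. Some of our systems therefore have no conventional ZCBF for the same set that is built from algebraic operations, exponentials, logarithms and restricted analytic functions. We also give a mechanical example whose margin is governed by rational approximation of a frequency ratio.

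## I. Introduction

Zeroing control barrier functions (ZCBFs) certify that a constraint set can be kept forward invariant [2]. Because a ZCBF can be made to increase strictly outside the set, it also provides asymptotic stability and a bound on the violation caused by a disturbance [3]. Such bounds are the subject of input-to-state safety [4], including recent work with input constraints [5].

Shaw Cortez, Tan and Dimarogonas [1] introduced Type-II ZCBFs, which need only be non-decreasing outside the safe set. Asymptotic stability then follows if no solution remains forever where the barrier is stationary. This admits storage functions of passive systems as barriers and suits bounded inputs. However, the robustness result of [1] is qualitative. It leaves open whether a rate comparable to that of a conventional ZCBF can be added. It also leaves open whether a simple Type-II ZCBF can always be replaced by a reasonably simple conventional one.

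The closest earlier results are of three kinds. Weak Lyapunov functions can be made strict under conditions on iterated Lie derivatives [6], and auxiliary functions have been used to bound residence times for non-strict barriers [7]. There are stable polynomial vector fields without analytic or polynomial Lyapunov functions [8], [9], where the example in [8] exploits an irrational coefficient. Finally, stability is undecidable for saturated linear systems in discrete time [10] and, by recent results, for polynomial vector fields [11], [12]. These last results concern families of systems, whereas we fix one system and let the violation tend to zero. Moreover, a polynomial closed loop cannot give the example we need (Theorem 1(ii)), and our bound must hold for every controller.

We answer both questions negatively. For rational semialgebraic data, the Type-II conditions always give a computable disturbance margin (Theorem 1). Our main result is that the best margin over all controllers can lie below any prescribed computable rate, even for a lossless polynomial plant with a quadratic barrier (Theorem 2). Such a plant need not have a conventional ZCBF in closed form (Corollary 1). Finally, for two oscillators with an irrational frequency ratio, the margin is bounded below by a power of $\delta$ exactly when the ratio is not a Liouville number (Proposition 2).

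The construction borrows several ideas. As in [10], Hooper's theorem [13] is used to handle arbitrary initial states. Stacks are stored as digit expansions, as in [14], and the finite control uses clocked targeting equations [15], [16]. The polynomial simulations in [16], [17] are unbounded or are compactified by adding an equilibrium, which is incompatible with the LaSalle condition here. We instead update the memory through the monodromy of a linear differential equation.

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbb C$ is identified with $\mathbb R^2$, and $L_fh$, $L_gh$ are Lie derivatives. We write $\operatorname{sat}(s)=\min\{1,\max\{0,s\}\}$, and $\exp_N$ is the $N$-fold iterate of $\exp$. A map is *semialgebraic over $\mathbb Q$* if its graph is a Boolean combination of finitely many polynomial inequalities with rational coefficients. The partial function computed by program $p$ is $\varphi_p$. Computable functions are total unless stated otherwise.

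## II. Background

### A. Barrier Functions and Disturbance Margins

Consider the system
$$\dot x=f(x)+g(x)u+d,\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}$$
where $f,g$ are locally Lipschitz, $\mathcal U\subset\mathbb R^m$ is compact and convex, and $d$ is a measurable disturbance. Let $h$ be continuously differentiable with $\nabla h\ne0$ on $\{h=0\}$. For $a,b>0$ put
$$\mathcal C=\{h\ge0\},\qquad \mathcal A=\{-b\le h\le a\},\qquad \mathcal D=\{h\ge-b\}.$$
Throughout, $\mathcal C$ is nonempty and $\mathcal D$ is compact and connected.

**Definition 1** ([2]). A *conventional ZCBF* for $\mathcal C$ is a $C^1$ function $\tilde h$ on a neighborhood of $\mathcal C$ such that $\{\tilde h\ge0\}=\mathcal C$ and
$$\max_{u\in\mathcal U}\,[L_f\tilde h+L_g\tilde h\,u]\ge-\alpha(\tilde h)$$
for some continuous, strictly increasing $\alpha$ with $\alpha(0)=0$.

**Definition 2.** Let $u_s:\mathbb R^n\to\mathcal U$ be locally Lipschitz. We call $(h,u_s)$ a *robust Type-II pair* if the closed loop with $d=0$ satisfies the following.

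1. $\dot h\ge-\alpha(h)$ on $\mathcal A$, where $\alpha$ is continuous, of class $\mathcal K$ on $[0,\infty)$, and nonpositive on $(-\infty,0)$.
2. No solution stays for all $t\ge0$ in $\Omega=\{x\in\mathcal D\setminus\mathcal C:\dot h(x)=0\}$.

These are the hypotheses of [1, Corollary 1], which concludes that $\mathcal C$ is asymptotically stable.

**Definition 3.** Let $0<\delta<b$ and let $u:\mathbb R^n\to\mathcal U$ be locally Lipschitz. The *margin* $\varepsilon_u(\delta)$ is the supremum of all $\varepsilon\ge0$ such that every closed-loop solution with $x(0)\in\mathcal C$ and $|d|\le\varepsilon$ satisfies $h>-\delta$ for all time, with $\sup\emptyset=0$. The *optimal margin* is $\varepsilon^*(\delta)=\sup_u\varepsilon_u(\delta)$. A margin is *polynomial* if it is at least $\delta^N$ for some $N$ and all small $\delta$.

### B. Results Used

Besides Kleene's recursion theorem with parameters, we use the following facts.

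**(F1)** First-order statements about sets that are semialgebraic over $\mathbb Q$ are decidable. A positive semialgebraic function of $\delta\in(0,\delta_0)$ is at least $\delta^N$ for some $N$ and all small $\delta$ [18].

**(F2)** Let $\mathbb R_{\rm an,exp}$ be the structure generated by the semialgebraic sets, $\exp$, and analytic functions restricted to compact boxes. A positive function of $\delta\in(0,\delta_0)$ definable in it is at least $1/\exp_N(1/\delta)$ for some $N$ and all small $\delta$ [19].

**(F3)** Let $J,h$ be analytic near a compact semianalytic set $S$, and suppose every zero of $J$ in $S$ is a zero of $h$. Then $|J|\ge c|h|^N$ on $S$ for some $c,N>0$ [20, Theorem 6.4].

**(F4)** A one-tape Turing machine is *mortal* if it halts from every state and every tape content, including contents with infinitely many nonblank symbols. There is an algorithm that turns a program $e$ into a Turing machine $M(e)$ that is mortal if and only if $e$ halts on the empty input [13]; see also [21].

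We may take $M(e)$ to be binary. Indeed, encode symbols by blocks of equal length, halt on unused blocks, and simulate each step by a loop-free routine. From any configuration, the binary machine halts or reaches the start of this routine, after which it simulates the original machine.

**(F5)** Two counters can simulate any register program [22]. The registers are the exponents of fixed primes in the first counter, which may hold any positive integer. The second counter is zero between simulated instructions.

## III. Margins of Type-II ZCBFs

### A. Guaranteed Margins

Let $(h,u_s)$ be a robust Type-II pair, let $X=f+gu_s$, and let $\phi_t$ be the flow of $X$. Since $\dot h\ge0$ on $\mathcal D\setminus\mathcal C$, each set $\{h\ge-r\}$ with $0\le r<b$ is forward invariant. Fix a ball containing the unit neighborhood of $\mathcal D$, and an integer $L$ bounding $|X|$ and the Lipschitz constants of $X$ and $h$ on that ball.

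**Lemma 1.** *Let $0<\delta<b$, $T>0$ and $0<\beta\le\delta/4$. If $h(\phi_T(x))\ge-\delta/2+\beta$ whenever $h(x)\ge-\delta/2$, then $\varepsilon_{u_s}(\delta)\ge\beta/(LTe^{LT})$.*

*Proof.* Let $|d|\le\beta/(LTe^{LT})$ and $h(x(0))\ge-\delta/2$. While $t\le T$ and $x(t)\in\mathcal D$, Gronwall's inequality gives $|x(t)-\phi_t(x(0))|\le\beta/L$. Hence $h(x(t))\ge-3\delta/4$ on $[0,T]$ and $h(x(T))\ge-\delta/2$. Repeat on successive intervals of length $T$. ∎

**Theorem 1.** *Let $(h,u_s)$ be a robust Type-II pair.*

*(i) If $f,g,h,u_s$ are semialgebraic over $\mathbb Q$, there is a computable $G$ with $\varepsilon_{u_s}(1/k)\ge1/G(k)$ for all integers $k>1/b$.*

*(ii) If $h$ is analytic and $X$ agrees on $S=\{-b\le h\le0\}$ with a vector field analytic near $S$, then $\varepsilon_{u_s}$ is polynomial.*

*Proof.* (i) Let $\delta=1/k$. Every undisturbed solution starting in $\{h\ge-\delta/2\}$ enters $\{h>-\delta/4\}$, since otherwise its limit set would be a nonempty invariant subset of $\Omega$. The set $\{h>-\delta/4\}$ is open and forward invariant. By compactness, there is an integer $T\ge1$ with $h\circ\phi_T>-\delta/4$ on $\{h\ge-\delta/2\}$.

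The $\ell$-step Euler approximation $E_{T,\ell}$ of $\phi_T$ is semialgebraic over $\mathbb Q$. Its error on this set is at most $e_{T,\ell}=LT3^{LT}/\ell$, provided $e_{T,\ell}\le1$. Search for a pair $(T,\ell)$ with $e_{T,\ell}\le1$ such that
$$h(x)\ge-\delta/2\ \Longrightarrow\ h(E_{T,\ell}(x))\ge-\delta/4+Le_{T,\ell}.$$
Each test is decidable by (F1), and the search terminates by the previous paragraph. Lemma 1 with $\beta=\delta/4$ gives the claim for $G(k)=4kLT3^{LT}$.

(ii) Let $\psi_t$ be the flow of the analytic field $\tilde X$. For a small $T>0$,
$$J(x)=\int_0^T\big(L_{\tilde X}h(\psi_t(x))\big)^2dt$$
is analytic near $S$. Suppose $x\in S$ and $J(x)=0$. By analyticity in $t$, $h$ is constant along the whole orbit of $x$. That orbit is then a closed-loop solution for all $t\geq 0$, so Definition 2 forces $h(x)=0$. By (F3), $J\ge c|h|^N$ on $S$.

Now let $-\delta/2\le h(x)\le-\delta/4$. The closed-loop solution either reaches $\mathcal C$ by time $T$, or stays in $S$ and increases $h$ by at least $J(x)/\max_S\dot h$. Thus Lemma 1 applies with $\beta=\min\{\delta/4,c'\delta^N\}$ for a constant $c'>0$. ∎

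For conventional ZCBFs, no analyticity of the closed loop is needed. The next result combines the usual level-set argument [3], [4] with (F1) and (F2).

**Proposition 1.** *Let $f,g,h,\mathcal U$ be semialgebraic and let $\tilde h$ be a conventional ZCBF for $\mathcal C$. If $\tilde h$ is semialgebraic, then $\varepsilon^*$ is polynomial. If $\tilde h$ is definable in $\mathbb R_{\rm an,exp}$, then $\varepsilon^*(\delta)\ge1/\exp_N(1/\delta)$ for some $N$ and all small $\delta$.*

*Proof.* Choose $\delta_0\in(0,b)$ such that $\tilde h$ is defined near $\{h\ge-\delta_0\}$, and let $\tilde L>0$ bound $|\nabla\tilde h|$ on that set. For $0<\delta<\delta_0$ define
$$r(\delta)=\tfrac12\min_{h=-\delta}(-\tilde h)>0,\qquad S_\delta=\{h\ge-\delta,\ \tilde h=-r(\delta)\},$$
$$m(\delta)=\min_{S_\delta}\ \max_{u\in\mathcal U}\,[L_f\tilde h+L_g\tilde h\,u]\ \ge-\alpha(-r(\delta))>0 .$$
Since $\mathcal U$ is convex, a partition of unity gives a smooth feedback with values in $\mathcal U$ and $L_f\tilde h+L_g\tilde h\,u>m(\delta)/2$ near $S_\delta$.

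A solution from $\mathcal C$ must meet $S_\delta$ before it reaches $\{h=-\delta\}$. If $|d|\le m(\delta)/(2\tilde L)$, then $\tilde h$ would be strictly increasing just before the first such meeting, which is impossible. Hence $\varepsilon^*(\delta)\ge m(\delta)/(2\tilde L)$. The function $m$ is semialgebraic, respectively definable, so (F1) or (F2) applies. ∎

The rest of this section shows that Theorem 1(i) is sharp.

### B. A Machine with Long Bounded Runs

A *machine* has states $1,\dots,Q$, two stacks holding infinite binary words, and three counters. Each state carries one instruction: push a specified bit, pop a specified bit, increment a counter, decrement a counter, or do nothing.

The *observation* $\sigma\in\{0,1\}^5$ consists of the two top bits and, for each counter, a bit equal to $1$ when that counter is zero. After executing the instruction of state $q$, the machine moves to state $\nu(q,\sigma)\in\{0,\dots,Q\}$. Here $\sigma$ is the new observation and $0$ means halt.

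A configuration is *live* if $q\ne0$ and its instruction is executable. A pop requires the specified top bit, and a decrement requires a positive counter. Liveness therefore depends only on $(q,\sigma)$. A *run of length $T$* consists of $T+1$ successive live configurations, starting anywhere. It is *$\ell$-bounded* if no counter exceeds $\ell$.

**Lemma 2.** *For every computable $H:\mathbb N\to\mathbb N$ there is a machine such that:*

*(a) for no $\ell$ is there an infinite $\ell$-bounded run;*

*(b) for every sufficiently large $\ell$ there is an $\ell$-bounded run of length $H(\ell)$.*

*Proof.* We may assume that $H$ is positive and nondecreasing.

*Slow mortal Turing machines.* By the recursion theorem, there is a program $e=e(p,j)$, computable from $(p,j)$, that acts as follows. It computes $v=\varphi_p(j)$ and constructs $M(e)$. It then checks whether $M(e)$ can perform $v$ steps from some configuration, which involves finitely many states and tape windows. It halts if so and loops otherwise.

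Put $M_{p,j}=M(e(p,j))$, which is defined for all $p,j$. Suppose $v=\varphi_p(j)$ is defined. If $M_{p,j}$ could not perform $v$ steps, it would be mortal while $e$ loops, contradicting (F4). So it can perform $v$ steps. Then $e$ halts, and $M_{p,j}$ is mortal.

*The machine.* For each $p$, define a machine whose stacks hold the two halves of a Turing tape. Let $j$ and $s$ be the exponents of $2$ and $3$ in counter 1. The machine repeats the following pass.

1. Empty counters 2 and 3. Halt if counter 1 is zero.
2. Using (F5), clear the auxiliary registers and compute the transition of $M_{p,j}$ for state $s$ and the scanned bit. Halt if there is none. Otherwise replace $s$ by the new state, keep $j$, and clear the auxiliary registers again. Every instruction of this stage is followed by an increment of counter 3.
3. Write the new bit and move the head by a loop-free sequence of stack operations.

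Suppose $\varphi_p$ is total and consider an infinite $\ell$-bounded run. Stages 1 and 3 terminate from any configuration. Stage 2 cannot last forever, because it keeps incrementing counter 3. The run therefore reaches the start of a pass. From then on it simulates one machine $M_{p,j}$ forever, contradicting mortality. Thus (a) holds whenever $\varphi_p$ is total.

*Choice of $p$.* Start a pass with counters $(2^j3^s,0,0)$, where $s$ is a state of $M_{p,j}$. All later counter values are bounded by a computable function $B(p,j)$, obtained by executing one pass for each state and scanned bit. Enlarge $B$ so that it is nondecreasing in both arguments and $B(p,j)\ge j$. This function does not depend on $H$.

Let $p$ be a program for the total function $j\mapsto H(B(j,j+1))$. Given $\ell\ge B(p,p)$, let $j\ge p$ be the largest integer with $B(p,j)\le\ell$. Then $\ell<B(p,j+1)\le B(j,j+1)$. Hence $M_{p,j}$ can perform $\varphi_p(j)\ge H(\ell)$ steps, and their simulation is $\ell$-bounded. This proves (b). ∎

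### C. Polynomial Realization

Fix such a machine and put $\mu=e^{2\pi}$. Regard a counter with value $\ell$ as the stack $0^\ell100\cdots$. Increment and decrement become "push 0" and "pop 0", and $\sigma$ is the vector of the five top bits.

Encode a stack $s_0s_1\cdots$ by $\eta=\sum_{l\ge0}s_l\mu^{-l}$, so that $|\eta-s_0|<1/8$. Pushing and popping the bit $s$ act by
$$\eta\mapsto s+\eta/\mu,\qquad \eta\mapsto\mu(\eta-s).$$
The instruction of state $q$ thus defines an affine map $\Phi_q$ of $\mathbb C^5$. It must be realized exactly, since every pop multiplies errors by $\mu$.

*Memory.* For $j=1,\dots,5$ consider
$$\frac{dy}{dz}=\frac{iy}{z}+\frac{\kappa_j}{z-1},\qquad \kappa=(1,1,0,0,0), \tag{2}$$
on $\mathbb C\setminus\{0,1\}$, with base point $1/2$. Let $\Gamma_0,\Gamma_1$ be the positively oriented circles of radius $1/2$ about $0$ and $1$.

Continuation around $\Gamma_0$ multiplies the homogeneous solution $z^i$ by $1/\mu$. It therefore acts on values at the base point by $y\mapsto y_j^*+(y-y_j^*)/\mu$ for some $y_j^*$, with $y_j^*=0$ for $j\ge3$. Inside $\Gamma_1$ the function $z^i$ is single valued. Variation of constants and the residue theorem show that continuation around $\Gamma_1$ acts by $y\mapsto y+\kappa_j\tau$, where $\tau=2\pi i\,2^{-i}$.

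In the normalized coordinate $\eta=(y-y_j^*)/\tau$, these two maps are $\eta\mapsto\eta/\mu$ and $\eta\mapsto\eta+\kappa_j$. We can therefore choose Lipschitz loops
$$\gamma_{q,j}:[0,2\pi]\to\Gamma_0\cup\Gamma_1,$$
equal to $1/2$ at $0$ and on $[\pi,2\pi]$, along which continuation gives the $j$th component of $\Phi_q$.

Start from a normalized value with $|\eta|\le5/4$. Continue it along an initial part of one of these loops, and then along a segment of length at most $1/4$. Such paths have bounded length and stay at distance at least $1/4$ from the poles. Since (2) is linear, and homogeneous for $j\ge3$, there are constants $R,c_0>0$ such that the resulting value satisfies
$$|y|\le R,\qquad\text{and}\qquad |y|\ge c_0|\eta|\ \text{ if } j\ge3. \tag{3}$$

For $|z-1/2|\le1/4$, let $\eta_j(z,y)$ be the normalized value obtained by continuing $y$ along the segment from $z$ to $1/2$. This function is continuous, and is an affine bijection in $y$. It is linear in $y$ for $j\ge3$.

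*Finite control.* The state is
$$\xi=(z_0,\rho_1,\rho_2,z_1,\dots,z_5,y_1,\dots,y_5)\in\mathbb C\times\mathbb R^2\times\mathbb C^{10}=\mathbb R^{24}.$$
The variable $z_0$ is a clock with phase $\theta=\arg z_0$, and $\rho_1,\rho_2$ store machine states. Write $\eta_j=\eta_j(z_j,y_j)$. The index $j$ always ranges over $1,\dots,5$. On the compact set
$$\mathcal B=\{\tfrac12\le|z_0|\le2,\ \ \rho_1,\rho_2\in[-1,Q+1],\ \ |z_j|\le2,\ \ |y_j|\le R+1\},$$
choose continuous functions as follows, using Tietze's theorem where necessary.

- The function $\operatorname{rd}$ takes values in $[0,Q]$ and equals $q$ on $[q-\frac13,q+\frac13]$ for $q=0,\dots,Q$.
- The functions $\chi_1(\theta),\chi_2(\theta)\in[0,1]$ are supported in $(0,\pi)$ and $(\pi,2\pi)$. They equal $1$ on $[1,2]$ and $[4,5]$, respectively.
- The function $\tilde\nu\in[0,Q]$ equals $\nu(q,\sigma)$ whenever $|\rho_2-q|$, all $|z_j-\frac12|$ and all $|\eta_j-\sigma_j|$ are at most $\frac14$, with $q\in\{1,\dots,Q\}$.
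- The function $Z_j^\circ$ equals $\gamma_{q,j}(\theta)$ when $\theta\in[0,\pi]$ and $|\rho_1-q|\le\frac14$, with $q\in\{1,\dots,Q\}$. It equals $\frac12$ when $\theta\in[\pi,2\pi]$.

Set
$$V_1^\circ=(1-\chi_2)\operatorname{rd}(\rho_1)+\chi_2\tilde\nu,\qquad V_2^\circ=(1-\chi_1)\operatorname{rd}(\rho_2)+\chi_1\operatorname{rd}(\rho_1).$$
Let $V_1,V_2,Z_j$ approximate $V_1^\circ,V_2^\circ,Z_j^\circ$ within $1/32$ on $\mathcal B$, with real and imaginary parts that are rational polynomials in the real coordinates of $\xi$. Choose an integer $\Lambda$ such that all loops are $\Lambda/32$-Lipschitz and $(Q+1)e^{-\Lambda}\le1/16$. Consider
$$\begin{aligned}
&\dot z_0=iz_0,\qquad \dot\rho_1=\Lambda(V_1-\rho_1),\qquad \dot\rho_2=\Lambda(V_2-\rho_2),\\
&\dot z_j=\Lambda(Z_j-z_j),\qquad \dot y_j=\Big(\frac{iy_j}{z_j}+\frac{\kappa_j}{z_j-1}\Big)\Lambda(Z_j-z_j).
\end{aligned}\tag{4}$$

For $0<r\le1/4$, let $\Sigma_r$ be the compact set of states such that $z_0\in[1-r,1+r]$ is real, $\rho_2\in[-r,Q+r]$, $|z_j-\frac12|\le r$, and
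$$|\rho_1-q|\le r,\qquad|\eta_j-\sigma_j|\le r\quad(j=1,\dots,5)$$
for some live pair $(q,\sigma)$. This pair is unique, and we call it the *label* of the state.

**Lemma 3.** *Let $\xi(0)\in\Sigma_{1/4}$ have label $(q,\sigma)$. The solution of (4) exists on $[0,2\pi]$, avoids the poles, and satisfies $|y_j(t)|\ge c_0|\eta_j(0)|$ for $j\ge3$. At time $2\pi$,*
$$z_0=z_0(0),\qquad \eta=\Phi_q(\eta(0)),\qquad |z_j-\tfrac12|\le\tfrac18,\qquad|\rho_2-q|\le\tfrac18 .$$
*If also $|\eta_j(2\pi)-\sigma'_j|\le1/4$ for all $j$, where $\sigma'\in\{0,1\}^5$, then $|\rho_1(2\pi)-\nu(q,\sigma')|\le1/8$.*

*Proof.* Suppose $\dot v=\Lambda(V-v)$ and $|V-v^\circ|\le1/32$, where $v^\circ(t)$ is $\Lambda/32$-Lipschitz. Variation of constants gives
$$|v-v^\circ|(t_0+t)\le e^{-\Lambda t}|v-v^\circ|(t_0)+(1-e^{-\Lambda t})/16. \tag{5}$$
Thus error bounds of $1/4$ and $1/8$ persist, and an error of at most $Q+1$ falls to $1/8$ within unit time.

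We first argue while the solution remains in $\mathcal B$. Here $\theta=t$. Both registers stay in $[-\frac14,Q+\frac14]$, because their targets do. On $[0,\pi]$ we have $V_1^\circ=\operatorname{rd}(\rho_1)$, so (5) keeps $|\rho_1-q|\le1/4$. Hence $Z_j^\circ=\gamma_{q,j}(t)$ on all of $[0,2\pi]$. By (5), $|z_j-\gamma_{q,j}|\le1/4$ throughout, and the bound is $1/8$ for $t\ge1$.

The segments from $\gamma_{q,j}(t)$ to $z_j(t)$ define a homotopy avoiding the poles. By (4), $y_j$ is the continuation of a solution of (2) along the path $z_j$. By homotopy invariance, $y_j(t)$ is also obtained by continuing the normalized value $\eta_j(0)$ along $\gamma_{q,j}|_{[0,t]}$ and then along the segment to $z_j(t)$. So (3) applies, and the solution stays in the interior of $\mathcal B$ and away from the poles up to time $2\pi$. The same description gives $\eta(t)=\Phi_q(\eta(0))$ exactly for $t\in[\pi,2\pi]$.

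On $[1,2]$ we have $V_2^\circ=q$, so $|\rho_2(2)-q|\le1/8$. Afterwards $V_2^\circ=q$ as long as $|\rho_2-q|\le1/3$, so this bound persists. Under the last hypothesis, $\tilde\nu=\nu(q,\sigma')$ on $[\pi,2\pi]$. The same argument, applied to $\rho_1$ on $[4,5]$ and then on $[5,2\pi]$, completes the proof. ∎

**Lemma 4.** *There are a polynomial vector field $F$ and a polynomial $P$ on $\mathbb R^{24}$, both with rational coefficients, a bounded set $\mathcal O\supset\{P<0\}$, and $c_1>0$ such that:*

*(a) if a solution of $\dot\xi=F(\xi)$ satisfies $P\le-\beta$ for all $t\ge0$, where $\beta>0$, then the machine has an infinite $\ell$-bounded run for some $\ell$;*

*(b) if the machine has an $\ell$-bounded run of length $T\ge1$, then some solution satisfies $P\le-c_1\mu^{-6\ell}$ on $[0,c_1T]$.*

*Proof.* Let $K$ be the union of the solution arcs $\xi([0,2\pi])$ of (4) with both endpoints in $\Sigma_{1/8}$. It is compact by Lemma 3 and continuous dependence. Its points with $z_0\in(0,\infty)$ belong to $\Sigma_{1/8}$, which lies in the interior of $\Sigma_{1/4}$ relative to $\{\operatorname{Im}z_0=0\}$. Hence $K$ has a bounded open neighborhood $\mathcal O$ whose closure avoids the poles and $\{z_0=0\}$, and which satisfies
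$$\mathcal O\cap\{z_0\in(0,\infty)\}\subset\Sigma_{1/4}. \tag{6}$$

There is a rational polynomial $w$ with $w\le-1$ on $K$ and $w>0$ outside $\mathcal O$. To obtain it, take an integer $R'$ with $\mathcal O\subset\{|\xi|<R'\}$. On $\{|\xi|\le2R'\}$, approximate within $1/2$ a continuous function equal to $-3$ on $K$ and to $1$ outside $\mathcal O$. Then add a sufficiently high power of $|\xi|^2/R'^2$.

Put $P=w\,|y_3y_4y_5|^2$. Let $F$ be the vector field (4) multiplied by $\prod_{j=1}^5|z_j|^2|z_j-1|^2$. This factor clears the denominators and lies between two positive constants on $\mathcal O$.

(a) The solution stays in $\mathcal O$. After a time change and a time shift, it solves (4) for all $t\ge0$ with $z_0(0)>0$. By (6), each $\xi(2\pi l)$ lies in $\Sigma_{1/4}$ and has a live label $(q^l,\sigma^l)$. Writing $\eta^l=\eta(2\pi l)$, Lemma 3 gives
$$\eta^{l+1}=\Phi_{q^l}(\eta^l),\qquad q^{l+1}=\nu(q^l,\sigma^{l+1}).$$

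The numbers $\eta_j^l$ need not be exact codes, so we assign a word to every $\eta\in\mathbb C$. Its first bit is $s=0$ if $|\eta|<1/2$, and $s=1$ otherwise. Its remaining bits form the word of $\mu(\eta-s)$. The word of $\eta_j^l$ then begins with $\sigma_j^l$. An executable pop deletes that bit. A push prefixes the pushed bit, because $|\eta_j^l|/\mu<1/2$. The five words therefore evolve exactly as the stacks of the machine.

Since $w$ and the $y_j$ are bounded on $\mathcal O$, the inequality $P\le-\beta$ bounds $|y_3|,|y_4|,|y_5|$ away from zero. The same then holds for $|\eta_j^l|$, $j\ge3$, uniformly in $l$. So each of these three words has a uniformly bounded number of leading zeros. Taking those numbers as the counter values gives an infinite bounded run.

(b) Start (4) with $z_0=1$, $z_j=1/2$, both registers equal to the initial machine state, and $\eta$ equal to the exact codes of the initial contents. By Lemma 3 and induction, $\xi(2\pi l)$ lies in $\Sigma_{1/8}$ and carries the exact codes of the $l$th configuration for $0\le l\le T$. Hence $\xi([0,2\pi T])\subset K$, and $|y_j|\ge c_0\mu^{-\ell}$ there for $j\ge3$. Thus $P\le-c_0^6\mu^{-6\ell}$ along this arc. Passing to $F$ changes its duration by a bounded factor. ∎

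### D. The Worst-Case Margin

**Theorem 2.** *Let $G$ be a computable function with positive integer values. There are polynomials $f:\mathbb R^{25}\to\mathbb R^{25}$ and $W:\mathbb R^{25}\to\mathbb R$, with rational coefficients and $x^\top f(x)=0$, such that the following hold for*
$$g(x)=-W(x)\,x,\qquad \mathcal U=[0,1],\qquad h(x)=1-|x|^2 .$$

*(i) With $u_s=\operatorname{sat}(W)$, $a=1/2$ and $b=1$, the pair $(h,u_s)$ is a robust Type-II pair.*

*(ii) For every sufficiently large $k$ there is $x^k\in\partial\mathcal C$ such that, for every constant $\varepsilon\ge1/G(k)$ and every measurable $u:[0,\infty)\to\mathcal U$, the solution of*
$$\dot x=f(x)+g(x)\,(u(t)+\varepsilon),\qquad x(0)=x^k,$$
*reaches $\{h=-1/k\}$.*

*(iii) $\varepsilon^*(1/k)\le1/G(k)$ for every sufficiently large $k$.*

*Proof.* Apply Lemma 2 to
$$H(\ell)=\ell\max_{k\le10^{17\ell}}G(k),$$
and take $F,P,\mathcal O,c_1$ from Lemma 4. Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{24}$. Choose an odd $n_1>\deg F$ and an even $n_2>\deg P$, and define the polynomials
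$$\tilde F(x)=\big(0,\ x_0^{n_1}F(x'/x_0)\big),\qquad W_0(x)=x_0^{n_2}P(x'/x_0),$$
$$f=|x|^2\tilde F-(x^\top\tilde F)\,x,\qquad W=|x|^2-1+W_0 .$$
Then $x^\top f=0$, and $W_0=0$ when $x_0=0$. After scaling $P$ by a small positive rational number and decreasing $c_1$, we may assume $|W_0|\le1/4$ on $\mathcal D$.

For any scalar input $u$, the velocity $\dot x$ is $|x|^2\tilde F$ plus a multiple of $x$. Hence $x_0\ne0$ is preserved, and $\xi=x'/x_0$ and $|x|^2$ satisfy
$$\dot\xi=|x|^2x_0^{n_1-1}F(\xi),\qquad \frac{d}{dt}|x|^2=-2uW|x|^2. \tag{7}$$
In particular, no input can change the orbit followed by $\xi$. Since $x_0^2=|x|^2/(1+|\xi|^2)$ and $\mathcal O$ is bounded, there is $c_2>0$ such that
$$x_0^{n_2}\ge c_2,\qquad c_2\le|x|^2x_0^{n_1-1}\le1/c_2 \tag{8}$$
whenever $\xi\in\mathcal O$ and $1/2\le|x|^2\le2$.

(i) Under $u_s$ we have $\dot h=2|x|^2W\operatorname{sat}(W)\ge0$, so we may take $\alpha(h)=\max\{h,0\}$. Suppose a solution stays in $\Omega$. Then $|x|^2=1+\delta$ for a constant $\delta\in(0,1]$, and $W\le0$. Thus $W_0\le-\delta$, which gives $x_0\neq0$ and $P(\xi)\le-2^{-n_2/2}\delta$ for all time. By (7) and (8), a time change turns $\xi$ into a solution of $\dot\xi=F(\xi)$ on $[0,\infty)$. Lemma 4(a) now contradicts Lemma 2(a).

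(ii) Let $\ell$ be the largest integer with $c_1c_2\mu^{-6\ell}\ge2/k$. Then $\ell\to\infty$ as $k\to\infty$. Since $\mu^6<10^{17}$, for large $k$ we have
$$k<\frac{2\mu^{6(\ell+1)}}{c_1c_2}\le10^{17\ell},\qquad\text{and so}\qquad c_1c_2H(\ell)\ge c_1c_2\,\ell\,G(k)>G(k).$$
Lemmas 2(b) and 4(b) give a solution $\bar\xi$ of $\dot\xi=F(\xi)$ with $P(\bar\xi)\le-c_1\mu^{-6\ell}$ on $[0,c_1H(\ell)]$. Let $x^k$ be the unit vector in the direction $(1,\bar\xi(0))$.

As long as $t\le G(k)$ and $1/2\le|x|^2\le1+1/k$, equations (7) and (8) show that $\xi$ stays on this arc of $\bar\xi$. Therefore $W\le1/k-2/k=-1/k$. Hence $|x|$ increases from $1$, and
$$\frac{d}{dt}|x|^2=2(u+\varepsilon)\,|W|\,|x|^2\ge\frac{2}{kG(k)} .$$
So $|x|^2$ reaches $1+1/k$ by time $G(k)/2$.

(iii) Along the motion in (ii), $|g|\le\sqrt2\,(1/k+1/4)\le1$ for $k\ge4$. For any feedback, the offset $\varepsilon=1/G(k)$ is therefore a disturbance $d=\varepsilon g(x)$ of norm at most $1/G(k)$. ∎

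Part (ii) covers every input signal, so memory, prediction and discontinuous feedback do not help. If $G$ is the Ackermann function, the unavoidable violation decreases no faster than the reciprocal of the inverse Ackermann function of $1/\varepsilon$. The data are semialgebraic over $\mathbb Q$, so Theorem 1(i) cannot be strengthened by any bound on the growth of $G$ other than computability.

**Corollary 1.** *There is a polynomial system with rational coefficients and $\mathcal U=[0,1]$ for which $1-|x|^2$ belongs to a robust Type-II pair, but no conventional ZCBF for the unit ball is definable in $\mathbb R_{\rm an,exp}$.*

*Proof.* In Theorem 2, let $G(k)$ be a tower of $k$ twos. For each $N$, it eventually exceeds $\exp_N(k)$. Part (iii) and Proposition 1 then exclude a definable conventional ZCBF. ∎

This rules out polynomials of every degree, $C^1$ splines with finitely many semialgebraic pieces, and finite neural networks with sigmoid, tanh or softplus activations. It does not rule out non-definable functions, such as those supplied by converse Lyapunov theorems.

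**Remark 1.** The input constraint is responsible for the loss. If $\mathcal U$ is enlarged to $[-r,1]$ for any $r>0$, the feedback $u=r'W$ is admissible on $\mathcal D$ for small $r'>0$. The proof of Theorem 2(i) still applies, and Theorem 1(ii) gives a polynomial margin.

**Remark 2.** Neither the asymmetry of $\mathcal U$ nor the vanishing of $L_gh$ is essential. Consider
$$\dot x=f-\tfrac12(1+u_1)Wx+(1-u_2)x,\qquad (u_1,u_2)\in[-1,1]^2 .$$
Here $L_gh=|x|^2(W,2)\neq0$ on $\mathcal A$. The choice $u_2=1$ recovers the system above, and $u_2<1$ only adds outward radial velocity. The same margin bound follows.

## IV. Application to a Mechanical Oscillator

If one real coefficient is allowed, small margins already occur with two degrees of freedom. Let $\omega_1=1$, let $\omega_2=\omega\in(1,2)$ be irrational, and consider
$$\dot q_j=v_j,\qquad \dot v_j=-\omega_j^2q_j-uW(q)\,v_j,\qquad W=q_1^2+\omega^2q_2^2-1,\qquad u\in[0,1]. \tag{9}$$
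We use the state $\zeta\in\mathbb C^2$ with $\zeta_j=\omega_jq_j+iv_j$, and measure disturbances in these coordinates:
$$\dot\zeta_j=-i\omega_j\zeta_j-iuWv_j+d_j .$$
The function $h=1-|\zeta|^2=-W(q)-|v|^2$ is an energy barrier of the kind used in [1, Example 1]. For $s\ge1$ put
$$\Delta(s)=\min\{|\omega-p/r|:\ p,r\in\mathbb Z,\ 1\le r\le s\}.$$

**Proposition 2.** *For (9), with $u_s=\operatorname{sat}(W)$, $a=1/2$ and $b=1$:*

*(i) $(h,u_s)$ is a robust Type-II pair.*

*(ii) There is $c>0$ such that, for all small $\delta$,*
$$c\,\delta^4\,\Delta\Big(\frac{100}{\sqrt\delta}\Big)^2\le\varepsilon_{u_s}(\delta)\le\varepsilon^*(\delta)\le3\,\Delta\Big(\frac1{15\sqrt\delta}\Big).$$

*(iii) The optimal margin is polynomial if and only if $\omega$ is not a Liouville number. For every positive function $G$, computable or not, a residual set of $\omega\in(1,2)$ satisfies $\varepsilon^*(1/k)\le1/G(k)$ for infinitely many $k$.*

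*Proof.* (i) We have $\dot h=2W\operatorname{sat}(W)|v|^2\ge0$. On a solution staying in $\Omega$, the control force vanishes and $|\zeta|>1$ is constant. Since $\omega$ is irrational, the free motion comes arbitrarily close to $v=0$. Hence $W=|\zeta|^2-1-|v|^2>0$ on some open time interval. There $\dot h=0$ forces $v\equiv0$ and thus $q=0$, contradicting $W>0$.

(ii) *Upper bound.* Write $\Delta=\Delta(1/(15\sqrt\delta))$, and let $p/r\in[1,2]$ attain it. Consider
$$\zeta_j^\circ=e^{-i\theta_j}/\sqrt2,\qquad \theta_1=t,\qquad \theta_2=(pt+\pi/2)/r .$$
Since $r\theta_2-p\theta_1=\pi/2$, at every time one of the phases is at distance at least $\pi/(2(p+r))\ge\pi/(6r)$ from $\pi\mathbb Z$. Thus $v^\circ=\operatorname{Im}\zeta^\circ$ satisfies $|v^\circ|\ge1/(3\sqrt2\,r)\ge3\sqrt\delta$.

Take any feedback, start at $\zeta^\circ(0)\in\partial\mathcal C$, and apply
$$d=\big(0,\ i(\omega-p/r)\zeta_2\big)+i\Delta v .$$
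Its norm is at most $3\Delta$ on $\mathcal D$. The first term changes the second frequency to $p/r$. With $\lambda=\Delta-uW$, we obtain $\frac{d}{dt}|\zeta|^2=2\lambda|v|^2$.

As long as $|v|\ge2\sqrt\delta$ and $|\zeta|^2\le1+\delta$, we have $W<0$ and $\lambda\ge\Delta$. The linear flow is unitary, so
$$|\zeta-\zeta^\circ|\le\int\lambda|v|\,dt\le\frac1{2\sqrt\delta}\int\lambda|v|^2dt\le\frac{\sqrt\delta}{4}.$$
The bound $|v|\ge2\sqrt\delta$ therefore persists, and $|\zeta|^2$ grows at rate at least $8\Delta\delta$ until it reaches $1+\delta$.

*Lower bound.* Now put $s=100/\sqrt\delta$, $\Delta=\Delta(s)\le1/2$ and $T=7/\Delta$. Dirichlet's theorem gives integers $p$ and $1\le r\le s$ with $r\Delta\le|r\omega-p|<1/s$.

Consider a free motion $\zeta^\circ$ with $1\le|\zeta^\circ|^2\le2$. Within time $\pi$, its first phase lies in $\pi\mathbb Z$. Each further interval of length $\pi r$ restores this property and shifts the second phase by $\pi(r\omega-p)$ modulo $\pi$. After at most $1/|r\omega-p|$ such intervals, the second phase is within $\pi/s$ of $\pi\mathbb Z$. So at some time $t_0\le2\pi/\Delta$,
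$$|v^\circ(t_0)|\le\sqrt2\,\pi/s\le\sqrt\delta/20 .$$
Also $|\dot v^\circ(t_0)|\ge(1-\delta/400)^{1/2}$, while $|\dot v^\circ|\le3$ and $|\ddot v^\circ|\le6$ at all times. For small $\delta$, Taylor's formula gives
$$\frac{\sqrt\delta}{20}\le|v^\circ(t)|\le\frac{17\sqrt\delta}{40}\qquad\text{for } t-t_0\in\Big[\frac{\sqrt\delta}9,\frac{\sqrt\delta}8\Big]. \tag{10}$$
These times lie in $[0,T]$.

Suppose a closed-loop solution, with $|d|\le\varepsilon$ and $\varepsilon T\le\sqrt\delta/80$, stays in the shell $1+\delta/2\le|\zeta|^2\le1+\delta$ during $[0,T]$. Put $\lambda=W\operatorname{sat}(W)\in[0,1]$ and $I=\int_0^T\lambda|v|^2dt$. By Cauchy–Schwarz, the free motion with the same initial state satisfies
$$|\zeta-\zeta^\circ|\le\varepsilon T+\sqrt{TI}.$$
If $\sqrt{TI}>\sqrt\delta/80$, then $I>\delta/(6400T)$. Otherwise (10) gives $\sqrt\delta/40\le|v|\le\sqrt\delta/2$, and hence $W\ge\delta/4$, on an interval of length $\sqrt\delta/72$. Then $I$ is at least a constant times $\delta^{7/2}$. In both cases $I\ge c_3\delta^4/T$ for an absolute constant $c_3\in(0,1)$.

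Take $\varepsilon=c_3\delta^4/(3T^2)$, which satisfies the bound on $\varepsilon T$ for small $\delta$. Over any such interval, $|\zeta|^2$ changes by at most $3\varepsilon T-2I<0$. Suppose a solution from $\mathcal C$ first reaches $|\zeta|^2=1+\delta$ at time $t_1$. Since $\frac d{dt}|\zeta|^2\le3\varepsilon$ and $3\varepsilon T\le\delta/2$, we have $t_1\geq T$, and the solution lies in the shell throughout $[t_1-T,t_1]$. Hence $|\zeta(t_1-T)|^2>1+\delta$, a contradiction. This gives the bound with $c=c_3/147$.

(iii) An irrational $\omega$ is not Liouville exactly when $\Delta(s)$ is bounded below by a power of $1/s$ for large $s$. The first claim therefore follows from (ii). The irrational numbers in $(1,2)$ satisfying $|\omega-p/r|<1/(3G(225r^2))$ for infinitely many denominators $r$ form a dense $G_\delta$ set. For these, apply (ii) with $\delta=1/k$ and $k=225r^2$. ∎

## V. Conclusion

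For compact safe sets and rational semialgebraic data, the asymptotic stability result of [1] can be strengthened to a computable disturbance margin, but to no prescribed computable rate. The obstruction occurs for a polynomial plant with a quadratic barrier and applies to every controller. A polynomial margin is recovered if the barrier and closed loop are analytic on the unsafe side, or if a semialgebraic conventional ZCBF exists. The dimension $25$ was not optimized, and the degrees in our construction depend on $G$. The smallest dimension in which Theorem 2 holds remains open.

## References

[1] W. Shaw Cortez, X. Tan, and D. V. Dimarogonas, "A robust, multiple control barrier function framework for input constrained systems," *IEEE Control Syst. Lett.*, vol. 6, 2022. arXiv:2205.13726.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. European Control Conf.*, 2019.

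[3] X. Xu, P. Tabuada, J. W. Grizzle, and A. D. Ames, "Robustness of control barrier functions for safety critical control," *IFAC-PapersOnLine*, vol. 48, no. 27, 2015.

[4] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Syst. Lett.*, vol. 3, 2019.

[5] M. Li, J. Chen, and D. V. Dimarogonas, "Tunable input-to-state safety with input constraints," arXiv:2603.07736, 2026.

[6] M. Malisoff and F. Mazenc, *Constructions of Strict Lyapunov Functions*. Springer, 2009.

[7] T. Han, G. Wang, and B. Wang, "Finite boundary-layer residence certificates for non-strict control barrier functions," arXiv:2603.16074, 2026.

[8] A. Bacciotti and L. Rosier, *Liapunov Functions and Stability in Control Theory*, 2nd ed. Springer, 2005.

[9] A. A. Ahmadi and B. El Khadir, "A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function," *Systems Control Lett.*, vol. 121, 2018.

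[10] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. System Sci.*, vol. 62, 2001.

[11] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[12] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

[13] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[14] C. Moore, "Generalized shifts: Unpredictability and undecidability in dynamical systems," *Nonlinearity*, vol. 4, 1991.

[15] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[16] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, vol. 40, 2008.

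[17] R. Cardona, E. Miranda, and D. Peralta-Salas, "Turing universality of the incompressible Euler equations and a conjecture of Moore," arXiv:2104.04356, 2021.

[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.

[20] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[21] J. Kari and N. Ollinger, "Periodicity and immortality in reversible computing," in *Proc. MFCS*, 2008.

[22] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
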